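\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace,url}
\newcommand{\mole}{{\sc Mole}\xspace}
\newcommand{\stake}{{\sc Stake}\xspace}
\newcommand{\trap}{{\sc Trap}\xspace}
\newcommand{\snare}{{\sc Snare}\xspace}
\newcommand{\mypar}[1]{\paragraph{#1.}}

\title{{\sc Mole:} Counting the secret betrayers needed to stop a colluding majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the secret betrayers needed to stop a colluding majority}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A coalition of more than a third of the $n$ players of a partially synchronous blockchain can double spend unless some of its members betray it. Existing protocols need up to about $n/6$ betrayers, which is optimal when the coalition knows who they are. We ask how many are needed when it does not. We consider a coalition of at least half and fewer than two thirds of the players. Its leader schedules the network, holds the keys of the members and dictates their messages, but cannot read the channels. Each rational member betrays independently, in secret, and without knowing who is honest.

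In this paper, we present \mole, a protocol that uses idealized threshold encryption to keep the probability of disagreeing on a block below $1/n$ with $O(\sqrt{n\log n})$ expected betrayers. It assumes either that the Byzantine fraction is bounded away from $1/3$, or that the members receive a proof of the fraud in advance. With $\lfloor n/3\rfloor+1$ honest players, we prove that this order is optimal among all protocols in the first case, and in the second case when the number of Byzantine players is maximal. We also show that deterministic protocols using only signatures need $\Omega(n)$ betrayers against a coalition that withholds the proof and exceeds half of the players by a constant fraction.
\end{abstract}

\section{Introduction}

Blockchains that cope with partial synchrony~\cite{DLS} typically have $n$ players agree on each block through quorums of more than $2n/3$ players. A coalition of more than $n/3$ players can complete two conflicting quorums and double spend. A larger coalition can create more branches and spend the same coins on each of them~\cite{ZLB}.

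A recent line of work counts on such a coalition to break from within. \trap~\cite{TRAP} rewards rational members for betraying it, and \snare~\cite{SNARE} carries this idea to larger quorums. The \stake protocol of Naderi and Gramoli~\cite{STAKE} applies it with as few as $\lfloor n/3\rfloor+1$ honest players. All three need a number of betrayers that grows linearly with the coalition. For $k$ rational and $t$ Byzantine players, the threshold of \stake is
\begin{equation}\label{eq:linear}
\left\lfloor \frac{k+t}{2}-\frac n6\right\rfloor+1,
\end{equation}
which reaches about $n/6$. This many are necessary against a scheduler with complete information~\cite[Theorem 3.2]{TRAP}, because it can build two quorums that avoid any smaller set of betrayers.

In the model of \stake, however, the betrayers are chosen at random and are hidden even from the Byzantine players. Threshold~\eqref{eq:linear} benefits from neither fact. This raises a question that, to our knowledge, has not been studied: how many betrayers are needed when the coalition must find them before it can avoid them?

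\mypar{Contributions}
We answer this question for a single block, in a model with private channels and idealized cryptography. The coalition has at least $n/2$ and fewer than $2n/3$ members. Each rational member betrays independently and does not know who is honest.

First, we present a protocol called \emph{Masked Objection through Leaked Evidence (\mole)}. Let $\zeta$ be the largest number of branches that the coalition could create. For $e^{-\gamma n}\le\varepsilon\le 1/(2\zeta)$, where $\gamma>0$ is a constant, \mole limits the probability of a disagreement to $\varepsilon$ with an expected number of betrayers of order
\begin{equation}\label{eq:main}
\min\left\{\sqrt{n\log(1/\varepsilon)},\ \zeta\log(1/\varepsilon)\right\}.
\end{equation}
This holds if $t/n$ is bounded away from $1/3$. It also holds for every $t<n/3$ if the rational members receive a proof of the fraud in advance.

Second, we prove that no protocol improves on~\eqref{eq:main} by more than a constant factor. This lower bound covers the first case, and the second case when $t$ is maximal. With $\lfloor n/3\rfloor+1$ honest players and $\varepsilon=1/n$, secrecy therefore lowers the threshold from $n/6$ to $\Theta(\sqrt{n\log n})$. If the honest fraction is bounded away from $1/3$, the threshold becomes $\Theta(\log(1/\varepsilon))$, which does not grow with $n$.

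Third, we show that the gain depends on the protocol. If the coalition can withhold the proof and exceeds half of the players by a constant fraction, then every deterministic protocol that uses only signatures still needs $\Omega(n)$ betrayers.

These results concern the number of betrayers that a reward scheme must attract. We do not design the rewards.

Section~\ref{sec:model} gives the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} describes \mole. Section~\ref{sec:bounds} states the upper and lower bounds, and Section~\ref{sec:analysis} compares them with each other and with~\eqref{eq:linear}. Section~\ref{sec:rw} discusses related work and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Model}\label{sec:model}

We consider a set $N$ of $n=3t_0+1$ players and quorums of size $q=2t_0+1$. There are $t\le t_0$ \emph{Byzantine}, $k$ \emph{rational} and $h=n-t-k$ \emph{honest} players. The Byzantine and rational players are the \emph{members} of a fixed coalition, with $t_0<t+k<q$. Let
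\[
g=q-(t+k)=h-t_0\ge 1,\qquad \zeta=\lfloor h/g\rfloor\ge2 .
\]
Every quorum contains at least $g$ honest players, so at most $\zeta$ quorums can have pairwise disjoint sets of honest players.

\mypar{Adversary}
One adversary leads the coalition and knows the type of every player. It schedules all steps and deliveries until a Global Stabilization Time (GST), after which delays are bounded~\cite{DLS}. Players have only local clocks, and their decisions are visible to the adversary.

\mypar{Channels}
Players communicate over private authenticated channels. The adversary sees the endpoints and the length of each message, but not its content. Only player $i$ can send on the channels of $i$. As with the untappable channels of receipt-free voting~\cite{BT}, giving away one's keys does not give away one's channels.

\mypar{Coalitions}
The adversary holds the keys of all members. It \emph{orders} each member which messages to send, and asks it to \emph{report} each message it receives. Orders and reports are instantaneous. A \emph{loyal} member obeys every order and reports truthfully.

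Each rational player is independently a \emph{betrayer} with probability $\mu$, and all other members are loyal. We write $B$ for the set of betrayers and $b=\mu k$ for its expected size. Betrayers follow a strategy that is specified with the protocol, and they may disobey or lie. The adversary knows this strategy but is not told $B$. Honest players and betrayers may know $t$, $k$ and $\mu$, but are not told the types of the other players.

\mypar{Cryptography}
A trusted setup gives keys to the players independently of their types. Cryptographic operations are local, stateless and ideal, meaning that their guarantees never fail. They include unforgeable signatures. \mole also uses the following three operations.
\begin{itemize}
\item With the key of $i$, one can \emph{seal} a string in an \emph{envelope} labelled $i$. An envelope hides its content and cannot be altered or relabelled.
\item With the key of $i$, one can produce the verifiable \emph{share} of $i$ for a message $P$ that lists envelopes. The share is valid for $P$ only.
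\item With shares for $P$ from $q$ distinct players, one can \emph{open} $P$. This returns one bit, which says whether some envelope of $P$ contains a proof of fraud.
\end{itemize}
This idealizes threshold fully homomorphic encryption~\cite{TFHE} with proofs of plaintext knowledge and verifiable decryption shares. All our proofs are in the idealized model.

\mypar{Evidence}
An honest player signs a \emph{vote} for at most one block. A \emph{certificate} for a block consists of $q$ votes for it. A \emph{proof of fraud (PoF)} consists of two conflicting votes from each of $t_0+1$ players. Two certificates for different blocks thus contain a PoF.

We call the coalition \emph{open} if the adversary hands a PoF to every rational member at the start. This models \stake, where betrayers collect their PoFs during the pre-decision phase. An \emph{arbitrary} coalition may withhold the evidence from its members.

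\section{The Problem of Counting Secret Betrayers}\label{sec:problem}

As in~\cite{ABC,TRAP,STAKE}, the players first run a consensus protocol that tolerates $t_0$ faults, and its output is only a pre-decision. We study the phase that makes a pre-decision final. A large coalition may control the first phase, so we let the adversary choose the input of each honest player and the time at which it arrives.

\begin{definition}[Confirmer]\label{def:confirmer}
A \emph{confirmer} is a protocol in which each player receives an input block and may decide a block, together with a strategy for betrayers. It must satisfy the following property.
\begin{itemize}
\item {\bf Liveness}: If at most $t_0$ players deviate from the protocol and all the others receive the same input $v$, then with probability $1$ all the others decide $v$.
\end{itemize}
\end{definition}

\begin{definition}[Failure probability]
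Given $n,t,k$ and $b$, the \emph{failure probability} of a confirmer is the supremum, over assignments of types and over adversaries, of the probability that two honest players decide different blocks. We write $b^*(\varepsilon)$ for the infimum of the values $b$ for which some confirmer has failure probability at most $\varepsilon$.
\end{definition}

The supremum ranges over arbitrary coalitions unless we restrict it to open ones. We do not require decisions when more than $t_0$ players deviate.

\mypar{Why secrecy is hard to keep}
A betrayer that sends its PoF to everyone also sends it to loyal members, who report it. The adversary then delays its other messages. Encrypting the PoF and revealing the key later only postpones the difficulty: the adversary can reach the reveal step with few honest players, learn who betrayed, and attack the others. A betrayer must therefore warn an honest player without knowing who is honest, and that player must act on the warning without being identified in turn.

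\section{\mole: A Solution with Few Betrayers}\label{sec:solution}

\mole lets a betrayer warn one random player, who can then veto the decision anonymously. It does not depend on $t$, $k$ or $\mu$.

We use a partially synchronous \emph{validated agreement} protocol~\cite{CKPS,Tendermint} with the following guarantee. If at most $t_0$ players deviate and every other player proposes a value that satisfies a given predicate, then all these other players output the same value, and it satisfies the predicate. We assume nothing about its outputs when more players deviate.

An honest player $i$ with input $v$ proceeds in two phases. It keeps early messages until it can process them.

\begin{enumerate}
\item {\bf Tip phase.}
\begin{enumerate}
\item Broadcast a vote for $v$ and wait for a certificate for $v$.
\item Send to every player an \emph{echo}, which consists of $v$, its certificate and a blank \emph{slot} as long as a PoF.
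\item Wait for echoes of $v$ with valid certificates from $q$ distinct players. Count the first such echo from each sender, whatever its slot holds, and let $Q_i$ be the set of these senders.
\item If a counted slot holds a PoF, seal this PoF. Otherwise seal a blank of the same length. Send $v$ and the envelope to every player. The slots are used for nothing else.
\end{enumerate}
\item {\bf Veto phase.}
\begin{enumerate}
\item For each $j$, upon first receiving from $j$ the block $v$ and an envelope $E_j$ labelled $j$, broadcast a signed \emph{receipt} for $(v,j,E_j)$.
\item A \emph{pool} for $v$ is a list of $q$ triples $(v,j,E_j)$ with distinct \emph{authors} $j$, each with receipts from $q$ players. Upon first holding a pool for $v$, propose it to the validated agreement, whose predicate accepts exactly the pools.
\item If the agreement outputs a pool $P$ for $v$, broadcast the share of $i$ for $P$. Produce no other share.
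\item Upon holding $q$ shares for $P$, open $P$. Decide $v$ if $P$ is \emph{clean}, that is, if none of its envelopes contains a PoF.
\end{enumerate}
\end{enumerate}

\mypar{The strategy of betrayers}
A rational player is \emph{informed} once it has been handed a PoF, or ordered to send echoes with valid certificates for two different blocks. It then holds a PoF. At the start, each betrayer tosses a fair coin to choose one of two roles.
\begin{itemize}
\item A \emph{resigner} sends nothing and reports nothing.
\item A \emph{whisperer} picks a \emph{target} uniformly from $N$ and behaves as a loyal member, with one exception. Once informed, it writes its PoF in the slot of every echo that it is ordered to send to its target.
\end{itemize}

The proof of the following theorem is deferred to Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:live}
\mole satisfies liveness, and hence is a confirmer.
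\end{theorem}

\section{Tolerating a Colluding Majority}\label{sec:bounds}

In this section, we bound the failure probability of \mole. We then give two attacks that limit what other confirmers can achieve.

\subsection{Why few secret betrayers suffice}

The two roles serve different purposes. The adversary notices the resigners, but it must replace them in each pool with honest authors. A pool thus has roughly $g+b/2$ honest authors or more. The whisperers warn each such author with probability of order $b/n$, and the adversary cannot tell which authors were warned. A pool therefore contains on the order of $b(b+g)/n$ PoFs in expectation, and one is enough.

The proof, deferred to Appendix~\ref{app:upper}, must also deal with an adversary that keeps rational players away from some honest players and learns from the pools it opens.

\begin{theorem}\label{thm:upper}
Let $\sigma=t_0+1-t$ for arbitrary coalitions and $\sigma=k+t_0+1-t$ for open coalitions. If $b\le\sigma/4$, then the failure probability of \mole is at most
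\[
\zeta\exp\left(-\frac{\sigma}{k}\cdot\frac{b(b+3g)}{24n}\right)+e^{-\sigma/24}.
\]
\end{theorem}

\subsection{Attacks on any confirmer}

The adversary can hide a few honest victims among many members that behave exactly like them. A betrayer that tries to reach a victim will probably reach a loyal member instead, and be cut off before any victim hears from it. Only $O(b+g)$ victims are needed to make up for the players that are cut off. This gives the same exponent as above, up to a constant factor. The proof is deferred to Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $n\ge100$, $h\le n/2$ and $b\le n/200$. Every confirmer has failure probability at least
\[
\frac12\exp\left(-\frac{100\,b(b+g)}{n}\right).
\]
If $t=t_0$, this holds even against open coalitions.
\end{theorem}

\subsection{Attacks on confirmers that use only signatures}

We call a confirmer \emph{transparent} if its honest players are deterministic and use no setup or cryptography other than ideal signatures. They can create, verify and forward signatures, but cannot otherwise compute on them. The number of rounds is unrestricted and the betrayers may be randomized.

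In such a confirmer, an honest player that passes on a warning is as easy to catch as a betrayer. When the coalition has a majority, a warning reaches loyal members more often than victims, so it dies out. The proof is deferred to Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:transparent}
Let $\eta>0$, $n\ge10/\eta$, $h\le(1/2-\eta)n$ and $b\le\eta^2n/80$. Against arbitrary coalitions, every transparent confirmer has failure probability at least $1/4$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:transparent} hold even if the betrayers know each other and share everything they see.

\section{Analysis}\label{sec:analysis}

\subsection{How many betrayers to secure a block}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine $b^*$ up to a constant factor. The calculation is deferred to Appendix~\ref{app:cor}.

\begin{corollary}\label{cor}
Let $0<\eta\le1/6$, $n\ge100$ and $h\le n/2$. Consider either arbitrary coalitions with $t\le(1/3-\eta)n$, or open coalitions with $t=t_0$. Let $e^{-\eta^3n/768}\le\varepsilon\le1/(2\zeta)$ and $\lambda=\ln(1/\varepsilon)$. Then
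\[
\frac1{400}\min\left\{\sqrt{n\lambda},\frac{n\lambda}{g}\right\}
\le b^*(\varepsilon)\le
\frac{16}{\eta}\min\left\{\sqrt{n\lambda},\frac{n\lambda}{g}\right\}.
\]
\mole achieves the upper bound, and does so for open coalitions with any $t\le t_0$.
\end{corollary}

Since $n/3<h\le n/2$, we have $n/g=\Theta(\zeta)$, which gives~\eqref{eq:main}.

\subsection{Comparison between known and secret betrayers}

Table~\ref{tab} evaluates Theorem~\ref{thm:upper} for $n=10^6$, the size used in the analysis of \stake. The last two columns offer different guarantees. Threshold~\eqref{eq:linear} applies to every set of betrayers of that size, whereas our figure is the expected size of a random secret set and allows a small probability of failure. We did not optimize the constants, and for committees of a few hundred players~\eqref{eq:linear} remains the smaller number at this error level.

\begin{table}[ht]
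\centering
\caption{Numbers of betrayers for an open coalition with $n=10^6$ and $t=t_0$. The last column suffices for \mole to fail with probability at most $10^{-9}$.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{rrr|rr}
\toprule
$h$ & $g$ & $\zeta$ & Threshold~\eqref{eq:linear} & $b$ for \mole\\
\midrule
333,334 & 1 & 333,334 & 166,667 & 28,400\\
400,000 & 66,667 & 5 & 133,334 & 2,650\\
500,000 & 166,667 & 2 & 83,334 & 1,030\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:rw}

\trap~\cite{TRAP} introduced baiting in consensus and proved that the linear threshold is necessary. Its scheduler has complete information, so Theorem~\ref{thm:upper} does not contradict that result. \snare~\cite{SNARE} proves the corresponding threshold for $n=5f+1$. Both protocols, like \stake~\cite{STAKE}, encrypt the reports of betrayers so that other members cannot claim the reward. None of them uses secrecy to lower the threshold. The idea of a confirmer that can follow any consensus protocol comes from ABC~\cite{ABC}, and the bound on the number of branches from ZLB~\cite{ZLB}.

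Kelkar et al.~\cite{Omerta} study whistleblowing when colluders can punish each other through smart contracts. Chung and Liu-Zhang~\cite{TooLate} show how a coalition can use bonds and censorship to escape slashing. Mouallem et al.~\cite{Alert} make the cost of bribing all possible alerters quadratic in their number. These works ask whether reporting is profitable, while we ask how many reporters are needed when the attacker controls the network.

Parties that only pretend to obey appear in receipt-free voting~\cite{BT} and incoercible computation~\cite{CG,AOZZ}, where the goal is to hide the disobedience of each such party. In \mole many betrayers are identified, and the goal is agreement.

Several of our tools are borrowed. The receipts follow the signed echoes of Reiter~\cite{Reiter}, and opening a pool is an anonymous veto~\cite{HZ}. The square root comes from a birthday argument, as in probabilistic quorum systems~\cite{MRWW}, although here the adversary chooses the quorums. Our attacks give the adversary two techniques that normally serve the honest side: the elimination of disputing pairs~\cite{HMP} and the secret monitoring of a random set of parties~\cite{IPS}. We combine them with the partition argument of Dwork et al.~\cite{DLS}.

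\section{Discussion and Conclusion}\label{sec:conclusion}

It may seem wasteful that half of the betrayers of \mole resign, since this gives them away and warns nobody. Without them, however, a coalition of $q-1$ members could build a pool around a single honest player, whom the whisperers would almost always miss. Resigning forces the coalition to rely on enough honest players for a random warning to reach one of them.

We showed that, over private channels and in the settings of Corollary~\ref{cor}, the number of secret betrayers needed to stop a colluding majority has order~\eqref{eq:main}. Three questions remain. The first is the exact order for $\varepsilon>1/(2\zeta)$, and for open coalitions with $t<t_0$. The second is repetition: our bound is for one block, and a coalition that attacks repeatedly with the same members learns about its betrayers. The third is how to reward a whisperer without exposing it, which is needed to turn these thresholds into an equilibrium.

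\begin{thebibliography}{99}
\bibitem{AOZZ} Alwen, J., Ostrovsky, R., Zhou, H.S., Zikas, V.: Incoercible multi-party computation and universally composable receipt-free voting. In: CRYPTO (2015)
\bibitem{BT} Benaloh, J., Tuinstra, D.: Receipt-free secret-ballot elections. In: STOC (1994)
\bibitem{TFHE} Boneh, D., Gennaro, R., Goldfeder, S., Jain, A., Kim, S., Rasmussen, P.M.R., Sahai, A.: Threshold cryptosystems from threshold fully homomorphic encryption. In: CRYPTO (2018)
\bibitem{Tendermint} Buchman, E., Kwon, J., Milosevic, Z.: The latest gossip on BFT consensus. arXiv:1807.04938 (2018)
\bibitem{CKPS} Cachin, C., Kursawe, K., Petzold, F., Shoup, V.: Secure and efficient asynchronous broadcast protocols. In: CRYPTO (2001)
\bibitem{CG} Canetti, R., Gennaro, R.: Incoercible multiparty computation. In: FOCS (1996)
\bibitem{TooLate} Chung, H., Liu-Zhang, C.D.: Too late to slash: Coordinating a risk-free equivocation attack. arXiv:2609.30509 (2026)
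\bibitem{ABC} Civit, P., Gilbert, S., Gramoli, V., Guerraoui, R., Komatovic, J.: As easy as ABC: Optimal (A)ccountable (B)yzantine (C)onsensus is easy! J. Parallel Distrib. Comput. 181 (2023)
\bibitem{DLS} Dwork, C., Lynch, N., Stockmeyer, L.: Consensus in the presence of partial synchrony. J. ACM 35(2) (1988)
\bibitem{HZ} Hao, F., Zieli\'nski, P.: A 2-round anonymous veto protocol. In: Security Protocols Workshop (2006)
\bibitem{HMP} Hirt, M., Maurer, U., Przydatek, B.: Efficient secure multi-party computation. In: ASIACRYPT (2000)
\bibitem{IPS} Ishai, Y., Prabhakaran, M., Sahai, A.: Founding cryptography on oblivious transfer -- efficiently. In: CRYPTO (2008)
\bibitem{Omerta} Kelkar, M., Ganesh, A., Partap, A., Bonneau, J., Weinberg, S.M.: Breaking Omert\`a: On threshold cryptography, smart collusion, and whistleblowing. In: CCS (2025)
\bibitem{MRWW} Malkhi, D., Reiter, M.K., Wool, A., Wright, R.N.: Probabilistic quorum systems. Inf. Comput. 170(2) (2001)
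\bibitem{Alert} Mouallem, M., Breidenbach, L., Eyal, I., Juels, A.: Resilient alerting protocols for blockchains. arXiv:2602.10892 (2026)
\bibitem{STAKE} Naderi, Z., Gramoli, V.: STAKE: Preventing a colluding majority from double spending. arXiv:2610.01169 (2026)
\bibitem{TRAP} Ranchal-Pedrosa, A., Gramoli, V.: TRAP: The bait of rational players to solve Byzantine consensus. In: AsiaCCS (2022). arXiv:2105.04357
\bibitem{ZLB} Ranchal-Pedrosa, A., Gramoli, V.: ZLB: A blockchain to tolerate colluding majorities. In: DSN (2024)
\bibitem{SNARE} Ranchal-Pedrosa, A., Marsh, B.: SNARE: A TRAP for rational players to solve Byzantine consensus in the $5f+1$ model. arXiv:2603.23458 (2026)
\bibitem{Reiter} Reiter, M.K.: Secure agreement protocols: Reliable and atomic group multicast in Rampart. In: CCS (1994)
\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:live} and~\ref{thm:upper}}\label{app:upper}

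\begin{proof}[of Theorem~\ref{thm:live}]
Suppose that at least $q$ players follow the protocol with input $v$, and call them correct. Each of them receives $q$ votes and $q$ echoes for $v$, and so sends an envelope. Each of these envelopes receives $q$ receipts, so every correct player proposes a pool. The agreement gives all of them the same pool $P$. This pool is for $v$, because its receipts include one from a correct player. All correct players produce a share for $P$ and open it. At most $t_0$ players sign conflicting votes, so no PoF exists and $P$ is clean. Hence all correct players decide $v$. \qed
\end{proof}

We now fix the types and an adversary. Let $R$ be the number of resigners and $W$ the number of whisperers. Each has the binomial distribution with parameters $k$ and $\mu/2$. A pool is \emph{released} when its $g$-th honest share is produced.

\begin{lemma}\label{lem:pools}
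Only released pools can be opened, and at most $\zeta$ pools are released. Every pool for a block $v$ has at least $g+R$ honest authors. Each of them has input $v$ and is listed with the envelope that it sealed in its tip phase.
\end{lemma}
\begin{proof}
The keys of the coalition provide $q-g$ shares, so an opening needs $g$ honest shares. Each honest player produces at most one share, and only for a pool. This proves the first sentence.

Each triple $(v,j,E_j)$ of a pool has $q>t+k$ receipts, one of which is from an honest player. Hence $j$ sent $v$ and $E_j$ on its own channel. If $j$ is honest, this gives the last sentence. It also shows that no resigner is an author, so at least $q-(t+k-R)=g+R$ authors are honest. \qed
\end{proof}

Consider an honest player $j$ that has completed its tip phase. Let $I_j\subseteq Q_j$ be the set of rational players that were informed when they were ordered to send the echo that $j$ counted. An order that itself informs the player qualifies. If a player of $I_j$ is a whisperer with target $j$, then the envelope of $j$ contains a PoF.

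We call $j$ \emph{sheltered} if $|I_j|<\sigma/2$. A block is \emph{sheltered} from the moment it is the input of a sheltered player.

\begin{lemma}\label{lem:shelter}
At most one block is ever sheltered.
\end{lemma}
\begin{proof}
Let $j$ and $j'$ be honest players with different inputs that complete the tip phase. It suffices to show that $|I_j|+|I_{j'}|\ge\sigma$. No honest player lies in both $Q_j$ and $Q_{j'}$.

The set $Q_j\cap Q_{j'}$ has at least $2q-n=t_0+1$ players, so at least $t_0+1-t$ of them are rational. Each of these was ordered to send both echoes, and was informed at the later of the two orders. It thus belongs to $I_j$ or to $I_{j'}$, which proves the claim for arbitrary coalitions.

In an open coalition every rational player is informed from the start. In the sum $|Q_j|+|Q_{j'}|=2q$, honest players count at most once and Byzantine players at most twice. Hence $|I_j|+|I_{j'}|\ge2q-h-2t=k+t_0+1-t$. \qed
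\end{proof}

We call a released pool \emph{guarded} if its block is not sheltered at the time of its release. A disagreement requires two clean released pools for different blocks, and by Lemma~\ref{lem:shelter} one of them is guarded. It therefore suffices to bound the probability of the event $\mathcal E$ that some guarded pool is clean.

In the \emph{modified experiment}, opening a guarded pool always reports a PoF, whatever its envelopes contain. On the same random choices, the real and modified experiments coincide up to the release of the first clean guarded pool. So $\mathcal E$ has the same probability in both.

\begin{lemma}\label{lem:clean}
Let $\theta=\mu\sigma/(8n)$ and $1\le\ell\le\zeta$. In the modified experiment, the probability that $W\le\sigma/4$ and that an $\ell$-th pool is released, guarded and clean is at most $\mathbb E[e^{-\theta(g+R)}]$.
\end{lemma}
\begin{proof}
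For each rational player $i$, let $\tau_i\in\{\mathit{loyal},\mathit{resigner}\}\cup N$ record its role, where $\tau_i=j$ means that $i$ is a whisperer with target $j$. The $\tau_i$ are independent, and $\mathbb P(\tau_i=j)=\mu/(2n)$ for each $j\in N$. Fix the keys and all other random choices.

Consider an observer that is told the set of resigners and can \emph{query} a player $j$ to learn the set $\{i:\tau_i=j\}$. It queries all members at the start. It queries an honest player as soon as this player has a sheltered block as its input.

The observer can replay the modified experiment step by step, except for the slots sent to unqueried players and the contents of their envelopes. Indeed, a whisperer differs from a loyal member only in the slots sent to its target. Such a slot has fixed length, and if its receiver is honest, it affects only the content of the receiver's envelope. That content affects only the result of an opening. For a guarded pool, this result is fixed. For any other released pool, the block is sheltered, so all honest authors have been queried by Lemma~\ref{lem:pools}. The remaining envelopes of that pool carry labels of members, so they were sealed by the adversary. The observer can thus compute every result.

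Condition on all that the observer knows when the $\ell$-th pool is released. Let $U$ be the set of rational players that are not resigners and have appeared in no answer to a query. Each query was determined by earlier answers. For $i\in U$, the conditioning therefore says only that $\tau_i$ is neither $\mathit{resigner}$ nor a queried player. These $\tau_i$ remain independent, and each equals any given unqueried player with probability at least $\mu/(2n)$.

Suppose that the pool is guarded and that at most $\sigma/4$ whisperers have appeared in the answers. Both facts are known to the observer, and both hold on the event of the lemma. Let $A$ be the set of honest authors of the pool. Their input is not sheltered, so each $j\in A$ is unqueried and has $|I_j|\ge\sigma/2$. As $I_j$ contains no resigner, $|I_j\cap U|\ge\sigma/4$.

For $i\in U$, let $a_i$ be the number of $j\in A$ with $i\in I_j$. By Lemma~\ref{lem:pools}, $\sum_{i\in U}a_i\ge(g+R)\sigma/4$. The pool is clean only if no $i\in U$ targets one of these $a_i$ authors. The conditional probability of this is at most
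\[
\prod_{i\in U}\left(1-\frac{a_i\mu}{2n}\right)\le\exp\left(-\frac{\mu}{2n}\cdot\frac{(g+R)\sigma}{4}\right)=e^{-\theta(g+R)}.
\]
Taking expectations completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:pools} and~\ref{lem:clean},
\[
\mathbb P(\mathcal E)\le\zeta e^{-\theta g}\,\mathbb E[e^{-\theta R}]+\mathbb P(W>\sigma/4).
\]
Since $k\le2t_0$, we have $\sigma\le n$. Hence $\theta\le1/8$ and $1-e^{-\theta}\ge2\theta/3$, so
\[
\mathbb E[e^{-\theta R}]=\left(1-\frac\mu2(1-e^{-\theta})\right)^k\le e^{-\theta b/3}.
\]
As $\theta(g+b/3)=\frac\sigma k\cdot\frac{b(b+3g)}{24n}$, this gives the first term of the bound. For the second, $\mathbb E[2^W]=(1+\mu/2)^k\le e^{b/2}\le e^{\sigma/8}$. Markov's inequality gives $\mathbb P(W>\sigma/4)\le e^{\sigma/8}2^{-\sigma/4}\le e^{-\sigma/24}$. \qed
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:transparent}}\label{app:lower}

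Fix a confirmer, and allow the betrayers to know $B$ and to share their views. Let $\beta=\lfloor2b\rfloor$. Markov's inequality gives $\mathbb P(|B|\le\beta)\ge1/2$. Both proofs use the following attack, with an integer parameter $a\ge0$ to be chosen later.

\mypar{Types}
Split $N$ into fixed sets $S_1$, $S_2$ and $M$ with
\[
|S_1|=t_0-a,\qquad |S_2|=t_0-\beta,\qquad |M|=t_0+1+a+\beta .
\]
Choose a uniformly random set $H\subseteq S_2$ of size $x=g+a$. The honest players are those of $S_1\cup H$, and there are $t_0+g=h$ of them. A fixed set of $t$ players of $M$ is Byzantine, and all other players are rational. A lower bound on the probability of disagreement for random $H$ also holds for some fixed $H$.

Every pair $(H,B)$ that can occur has probability $\binom{|S_2|}{x}^{-1}\mu^{|B|}(1-\mu)^{k-|B|}$. Hence, given $B$, the set $H$ is uniform among the $x$-subsets of $S_2\setminus B$.

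\mypar{Copies}
The adversary runs a \emph{copy} for a member by executing the honest protocol with the keys of that member and fresh coins. It orders the member to send what the copy emits, and feeds the copy what the member reports. A loyal member with a copy behaves exactly as an honest player does.

\mypar{Stage 1}
The adversary gives input $v_1$ to $S_1$ and runs copies with input $v_1$ for $M$. It schedules $M\cup S_1$ in synchronous rounds until a player of $S_1$ decides. The players of $S_2$ take no step and receive no message.

\mypar{Stage 2}
The adversary suspends $S_1$ and holds all messages still in transit. It gives an input $v_2\ne v_1$ to $H$ and starts new copies with input $v_2$ for all members. Each player of $M\cup S_2$ now has an \emph{instance} of the protocol, which is its own execution if it is honest and its new copy otherwise. All these players are initially \emph{active}. Each round has four steps.
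\begin{enumerate}
\item The instances of active players emit their messages, the orders are given, and the players send. Anything sent later counts for the next round.
\item Messages from active players to active members are delivered in a fixed order, and the members report. A missing report counts as an empty one.
\item The adversary scans the directed links between active players in a fixed order. At some links, specified in each proof, it \emph{expels} both ends. They immediately stop being active, and their messages are held.
\item Each remaining instance is given, in a fixed order, the messages of the remaining active players: those actually sent if its player is honest, and those reported otherwise.
\end{enumerate}
The \emph{content} of a link in a round is what step 4 would pass along it.

The adversary gives up and lets GST occur after a number of rounds fixed in advance. The failure probability is a supremum over adversaries, so we can let this number tend to infinity and ignore it.

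\begin{lemma}\label{lem:stage1}
If no PoF is handed out and $|B|\le\beta$, then almost surely a player of $S_1$ decides $v_1$. The same holds if a PoF is handed out and $B\cap M=\emptyset$.
\end{lemma}
\begin{proof}
In the first case, every player outside $S_2\cup B$ follows the protocol with input $v_1$, and $|S_2\cup B|\le t_0$. The betrayers and their copies use only the keys of $B$ and the messages sent to $B$. Stage 1 is thus an execution with at most $t_0$ deviating players, and liveness applies. In the second case, Stage 1 is an execution in which $S_2$ has crashed and all other players follow the protocol. \qed
\end{proof}

A \emph{reference execution} is a synchronous execution in which every player has input $v_2$ and follows the protocol, except that some players crash at the start of some rounds. It uses the same keys and coins as the instances of Stage~2.

\begin{lemma}\label{lem:reference}
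Almost surely, in every reference execution in which $S_1$ crashes initially and at most $a$ other players crash, all remaining players decide $v_2$.
\end{lemma}
\begin{proof}
At most $t_0$ players crash. For each fixed choice of crashed players and crash rounds, the claim thus holds almost surely by liveness. There are countably many such choices. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take $a=2\beta$. From $n\ge100$, $h\le n/2$ and $\beta\le n/100$ we get
\[
x=g+2\beta\le0.19n,\qquad t_0-3\beta\ge0.3n .
\]
In particular, the sets $S_1$ and $H$ exist and are nonempty.

Call a link \emph{faulty} in a round if its content differs from what the instance of its sender emitted. The adversary can check this when both ends are members. It expels the ends of every such faulty link that it meets.

Fix $B$ with $|B|\le\beta$, the keys and all coins other than the choice of $H$. Consider an imaginary run of the attack with the same choices, in which all players of $S_2\setminus B$ are loyal members. This run does not depend on $H$, and every link in it is checked. Every faulty link has a betrayer at one end. So there are at most $\beta$ expulsions, and the set $X$ of expelled non-betrayers has size at most $\beta$. No faulty link survives a scan. The instances therefore follow a reference execution with at most $2\beta=a$ crashes outside $S_1$. By Lemma~\ref{lem:reference}, the instances of players that are never expelled decide $v_2$.

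Suppose that $X\cap H=\emptyset$. We claim that the instances and the betrayers then have the same views in the real and imaginary runs. This holds in Stage 1, which does not involve $S_2$. If it holds at the start of a round of Stage 2, then the same messages are sent and the betrayers make the same reports, so the same links are faulty. Every faulty link that the imaginary scan meets has both ends in $B\cup X$, and hence outside $H$. The real scan thus makes the same expulsions, and the claim follows by induction. In particular, the players of $H$ decide $v_2$.

The set $H$ is uniform in $S_2\setminus B$, which has at least $t_0-2\beta$ players. We examine the players of $X$ one at a time and use $1-y\ge e^{-2y}$ for $0\le y\le2/3$. This shows that $X\cap H=\emptyset$ with probability at least
\[
\left(1-\frac{x}{t_0-3\beta}\right)^{\beta}\ge\exp\left(-\frac{4b(g+4b)}{0.3n}\right)\ge\exp\left(-\frac{54\,b(b+g)}{n}\right).
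\]
Together with Lemma~\ref{lem:stage1} and $\mathbb P(|B|\le\beta)\ge1/2$, this proves the bound for arbitrary coalitions.

Now let $t=t_0$. The adversary makes the coalition open by handing out a PoF signed with the keys of $t_0+1$ fixed players of $M$. The analysis of Stage 2 is unchanged, but Lemma~\ref{lem:stage1} now needs $B\cap M=\emptyset$. The set $M$ has $1+3\beta\le1+6b$ rational players. Moreover $k=n-h-t_0\ge n/6$, so $\mu\le6b/n\le0.03$. Hence
\[
\mathbb P(B\cap M=\emptyset)\ge e^{-1.1\mu(1+6b)}\ge\exp\left(-\frac{40\,b(b+g)}{n}\right).
\]
Given this event, $|B|$ has mean at most $b$, so $|B|\le\beta$ with probability at least $1/2$. Multiplying the three bounds completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:transparent}]
Let $L=\lfloor\eta n/10\rfloor$ and $a=4L$. Then $L\ge\eta n/20$, so $\beta\le\eta L/2\le L$. The bound on $h$ gives $2g\le t_0+1-2\eta n$, and therefore
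\begin{equation}\label{eq:drift}
(t_0-3L)-2x\ge2\eta n-1-11L\ge0.8\,\eta n .
\end{equation}
In particular, the sets $S_1$ and $H$ exist and are nonempty.

Consider the reference execution in which $S_1$ crashes initially and each expelled player crashes at the start of the round of its expulsion. The confirmer is transparent, so the adversary can test whether a message is the one prescribed by this execution, even if its sender is honest. We now call a link \emph{faulty} if its content differs from the prescribed one. The adversary expels the ends of every faulty link that it meets whose \emph{receiver} is a member. The copies of active members thus follow the reference execution.

Fix $B$ with $|B|\le\beta$, the keys and all coins other than the choice of $H$. A player of $S_2\setminus B$ is \emph{probed} the first time it is the receiver of a faulty link whose ends are both active when the scan reaches it. A probed player that is loyal is expelled. A probed player that is honest is called \emph{tainted}.

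An active honest player that is not tainted has received only prescribed messages, and so sends only prescribed messages. Every expulsion therefore removes a betrayer or a tainted player. If $u$ honest and $u'$ loyal players have been probed so far, then
\begin{equation}\label{eq:count}
u'\le\text{number of expulsions}\le\beta+u .
\end{equation}

Until it is probed, a player of $S_2\setminus B$ sends the same messages whether it is honest or loyal, and its type has no effect on the expulsions. The outcomes of earlier probes thus determine whether another probe occurs and which player it concerns. Given these outcomes, the rest of $H$ is uniform among the unprobed players of $S_2\setminus B$. So each of the first $L$ probes finds an honest player with conditional probability at most
\[
\frac{x}{t_0-2\beta-L}\le\frac{x}{t_0-3L}\le\frac{1-\eta}{2},
\]
where the last step uses~\eqref{eq:drift} and $t_0\le n/3$. Each of these probes therefore increases $u'-u$ by at least $\eta$ in conditional expectation. Let $Z$ be the total number of probes. Summing over the first $L$ probes and using~\eqref{eq:count} gives $\eta\,\mathbb E[\min\{Z,L\}]\le\beta$. Hence $\mathbb P(Z\ge L)\le\beta/(\eta L)\le1/2$.

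Suppose that $Z<L$. By~\eqref{eq:count} there are at most $2L$ expulsions, which remove at most $a$ players. Fewer than $L$ players of $H$ are tainted, and each expulsion removes at most one untainted player of $H$. Since $|H|>4L$, some player of $H$ is never tainted or expelled. It follows the reference execution and decides $v_2$ by Lemma~\ref{lem:reference}. With Lemma~\ref{lem:stage1} and $\mathbb P(|B|\le\beta)\ge1/2$, a disagreement occurs with probability at least $1/4$. \qed
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
For the lower bound, suppose that some confirmer has failure probability at most $\varepsilon$ with parameter $b$. If $b>n/200$, then $b>\sqrt{n\lambda}/200$, because $\lambda\le n$. Otherwise Theorem~\ref{thm:lower} and $\varepsilon\le1/4$ give
\[
100\,b(b+g)/n\ge\lambda-\ln2\ge\lambda/2 .
\]
One of $b^2$ and $bg$ is then at least $n\lambda/400$, as required.

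For the upper bound, we first check that $\sigma\ge\eta n$. For arbitrary coalitions, $\sigma\ge n/3-t\ge\eta n$. For open coalitions with any $t\le t_0$, $\sigma>k\ge n/6\ge\eta n$. In both cases $\sigma/k\ge\eta$. Take
\[
b=\min\left\{\sqrt{48n\lambda/\eta},\ \frac{16n\lambda}{\eta g}\right\},
\]
which is at most the stated bound. Since $\lambda\le\eta^3n/768$, we have $b\le\eta n/4\le\sigma/4$. Since $\sigma\le2k$, we also have $\mu=b/k\le1/2$. Moreover $b(b+3g)\ge48n\lambda/\eta$ and $\sigma/24\ge2\lambda$. By Theorem~\ref{thm:upper}, \mole fails with probability at most $(\zeta+1)\varepsilon^2\le\varepsilon$. \qed
\end{proof}

\end{document}
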